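# The Critical Temperature of Maximum Entropy Heterogeneous-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy bonuses are used in cooperative multi-agent reinforcement learning (MARL) in the hope of removing suboptimal equilibria. However, the maximum entropy (MaxEnt) framework promises only convergence to some *quantal response equilibrium* (QRE), and its theory assumes that all agents see the state. We determine how large the temperature must be to remove suboptimal equilibria from every task with local observations. For $n$ agents, horizon $T$ and rewards in $[0,1]$, the critical temperature is asymptotic, as $T\to\infty$, to
$$\alpha_*=\frac{(n-1)T^2}{2\pi^2}.$$
Above it, the QRE is unique and globally optimal, and sequential soft policy iteration reaches it at a linear rate. Below it, suboptimal local maxima exist. The same temperature is a computational threshold. For each large fixed horizon, the optimal value is computable in polynomial time above it and NP-hard to approximate below it. When the horizon is part of the input, the transition is from polynomial space to NEXP-hardness. The cause is that each agent's entropy bonus acts as a reward for its teammates. Under local observations these rewards compound according to a Riccati equation, which blows up within the horizon exactly when $\alpha\le\alpha_*$.

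## 1 Introduction

In cooperative MARL, agents share a reward but must act separately. Sequential update methods make each policy update improve the team's objective [1, 2]. They can nevertheless stop at a poor Nash equilibrium, because leaving it may require several agents to move together.

Liu et al. [3] address this by adding the entropies of all agents to the reward, weighted by a temperature $\alpha$. They introduce heterogeneous-agent soft policy iteration (HASPI) and its practical form HASAC, with QRE as the solution concept. In their matrix game, a large enough temperature leads the agents out of a bad equilibrium. Two questions remain. First, a QRE can itself be suboptimal, and their theory does not say which temperatures exclude this. Second, their theory uses policies that depend on the global state, whereas HASAC's actors use local observations. With local observations, the unregularized problem is NEXP-complete [4].

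For any fixed game, a high enough temperature makes the equilibrium unique. What matters is whether this happens before the entropy overwhelms the reward. A natural guess is that a temperature comparable to the range $T$ of the return suffices, and under full observation this is correct.

We show that under local observations the guess is wrong by a factor of order $nT$, and we find the exact leading constant (Theorem 1). We then show that the threshold is intrinsic to the objective: sequential soft updates find the global optimum above it, and finding the optimum is computationally hard below it (Theorem 2). As a consequence, a temperature that excludes suboptimal equilibria in all tasks leaves the optimal team only $O(1/n)$ more total reward than uniformly random play.

## 2 Related Work

McKelvey and Palfrey [5] proved that the logit QRE of a normal-form game is unique at high temperature. Quantitative uniqueness conditions for logit fixed points appear in [6, 7], and Xie et al. [8] treat heterogeneous temperatures in sequential games. Cen et al. [9] give rates of convergence to a QRE in potential games. Closest to our setting, Forkel et al. [10] prove that in any Dec-POMDP, sufficiently strong entropy regularization makes tabular policy gradient reach the same policy from every initialization. To our knowledge, these works do not determine the worst-case temperature for the MaxEnt objective under local observations, nor give a matching hardness result.

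Without entropy, decentralized decision problems are NP-hard with one step [11] and NEXP-complete in general [4]. Our reduction uses the tiling problem and the consistency test of [4]. Alternating best responses for Dec-POMDPs go back to Nair et al. [12], and our optimality proof adapts the performance difference lemma [13]. Zhang et al. [14] show that future entropy can mislead a single agent. Our lower bound makes this effect feed on itself across agents, using a hierarchy of unlikely events in the spirit of the electronic mail game [15] and lexicographic beliefs [16]. The resulting agreement between uniqueness and tractability parallels that of the hard-core model [17, 18].

## 3 Preliminaries

### 3.1 Cooperative MARL with Local Observations

A *game* is a Dec-POMDP with $n\ge2$ agents and horizon $T$. It has a finite state space, finite action sets $\mathcal A^i$, an initial distribution, a transition kernel, and rewards $r_t=r(s_t,\boldsymbol a_t)\in[0,1]$. Agent $i$ observes a function $o^i_t$ of $s_t$. Observation noise and the current time can be stored in the state.

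We write $\mu$ for policies, keeping $\pi$ for the number. Agent $i$ draws $a^i_t\sim\mu^i(\cdot\mid h^i_t)$, where $h^i_t=(o^i_1,a^i_1,\dots,o^i_t)$ is its local history. Let $P^\mu$ be the law of the trajectory and $u$ the uniform policy. We consider only histories with positive probability under $P^u$. A history at time $t$ has $T-t+1$ *steps to go*.

Define the *cost* $c^i(h)=\alpha\,\mathrm{KL}(\mu^i(\cdot\mid h)\,\|\,u^i)$ and the objective
$$J(\mu)=\mathbb E^\mu\Big[\sum_{t=1}^T\Big(r_t-\sum_{i=1}^n c^i(h^i_t)\Big)\Big],\qquad J^*=\max_\mu J(\mu).\tag{1}$$
Up to the constant $\alpha T\sum_i\log|\mathcal A^i|$, this is the MaxEnt objective of [3] with local histories in place of states. As in [3], a *QRE* is a joint policy from which no single agent can increase $J$.

For fully mixed $\mu$, the soft Q-function of agent $i$ is
$$Q^i_\mu(h,a)=\mathbb E^\mu[G_t\mid h^i_t=h,\ a^i_t=a],\qquad G_t=\sum_{\tau\ge t}r_\tau-\sum_{\tau>t}\sum_{j=1}^n c^j(h^j_\tau).\tag{2}$$

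Fix fully mixed teammate policies $\mu^{-i}$. Agent $i$'s own action probabilities cancel from Bayes' rule, so it faces a Markov decision process on its histories. By soft dynamic programming [19], its unique optimal policy is $B^i(\mu^{-i})=\operatorname{softmax}(Q/\alpha)$, where
$$Q(h,a)=\mathbb E\Big[r_t-\sum_{j\ne i}c^j(h^j_{t+1})+V(h^i_{t+1})\,\Big|\,h,a\Big],\qquad V(h)=\alpha\log\mathbb E_{a\sim u^i}e^{Q(h,a)/\alpha}.\tag{3}$$
All terms at time $T+1$ are zero. We call $B^i$ the *soft best response*.

**Lemma 3.1 (Equilibrium Conditions).** *A joint policy is a QRE if and only if it is fully mixed and $\mu^i=B^i(\mu^{-i})$ for every $i$. In that case $\mu^i=\operatorname{softmax}(Q^i_\mu/\alpha)$. Every local maximum of $J$ is a QRE.*

The proof is in Appendix A.

### 3.2 Limitations of the Fully Observed Analysis

The following elementary fact, also proved in Appendix A, is our baseline.

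**Proposition 1 (Full Observation).** *If every agent observes the state and all past actions, the QRE is unique for all $\alpha>T$, for any number of agents.*

The proof keeps all soft values in $[0,T]$, because the costs paid in any situation are covered by the rewards expected in that situation. This fails under local observations. An agent's cost is covered only on average over its own beliefs, so in a situation that it considers unlikely it may pay for nothing. A better informed teammate then gains by steering the game away from that situation. This gain is not bounded by the range of the rewards.

## 4 Method

Section 4.1 states the threshold. Sections 4.2 and 4.3 treat its two sides, and Section 4.4 derives the computational transition.

### 4.1 The Critical Temperature

Throughout, let
$$\alpha_*=\frac{(n-1)T^2}{2\pi^2},\qquad \kappa=\sqrt{\frac{8\alpha}{n-1}},\qquad\text{so that}\qquad \frac{\pi\kappa}{2}=T\sqrt{\alpha/\alpha_*}.$$

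**Theorem 1 (Critical Temperature).** *There is an absolute constant $C$ such that the following holds whenever $2\le n\le 2^T$ and $C/\sqrt T\le\eta<1$.*

**(a)** *If $\alpha\ge(1+\eta)\alpha_*$, every game has exactly one QRE $\mu^*$, and every joint policy $\nu$ satisfies*
$$J(\mu^*)-J(\nu)\ge\frac\alpha2\,\mathrm{KL}(P^\nu\|P^{\mu^*}).$$

**(b)** *If $0<\alpha\le(1-\eta)\alpha_*$, some game with two actions per agent has a QRE that is a local maximum of $J$ but not a global one.*

Thus the supremum of the temperatures that admit several QREs is $(1+O(T^{-1/2}))\alpha_*$.

To see where the constant comes from, suppose that action values differ by $\rho$. An agent then pays a cost of at most $\rho^2/(8\alpha)$. One step earlier, an agent has at stake one more unit of reward and the costs of its $n-1$ teammates. The stakes therefore grow like
$$\rho'=1+\rho^2/\kappa^2,\qquad\text{that is,}\qquad \rho(k)=\kappa\tan(k/\kappa).$$
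This solution blows up after $\pi\kappa/2$ steps.

### 4.2 Heterogeneous-Agent Soft Policy Iteration above the Threshold

Write $\operatorname{osc}z=\max z-\min z$, and define
$$\rho_0=0,\qquad \rho_{k+1}=\rho_k+1+\rho_k^2/\kappa^2,\qquad R=\rho_T.$$
A fully mixed policy of one agent is *$k$-bounded* if, at every history with $l\le k$ steps to go, it equals $\operatorname{softmax}(z/\alpha)$ for some *logits* $z$ with $\operatorname{osc}z\le\rho_l$. Let $\mathcal K$ be the set of joint policies whose components are all $T$-bounded.

**Lemma 4.1 (Range of Soft Values).** *The soft best response to $(k-1)$-bounded teammates is $k$-bounded. Every QRE lies in $\mathcal K$, and $\operatorname{osc}G_t\le2R$ for policies in $\mathcal K$. If $\alpha\ge(1+\eta)\alpha_*$ with $0<\eta\le1$, then $R\le4T/\eta$.*

Beliefs at rare histories can remain very sensitive to the teammates' policies even when $R=O(T)$. The next result controls this sensitivity on average, which is enough for optimality.

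**Proposition 2 (Global Optimality).** *For every QRE $\mu$ and every joint policy $\nu$,*
$$J(\mu)-J(\nu)\ge\big(\alpha-2R\sqrt{nT}\big)\,\mathrm{KL}(P^\nu\|P^\mu).$$

Appendix B proves both statements and Theorem 1(a).

We use the following version of HASPI. Unlike the version in [3], it re-evaluates the critic after each update, since an update changes the teammates' beliefs.

> **Algorithm 1: HASPI with local observations**
>
> Start from any fully mixed joint policy $\mu_0$. In each iteration:
> 1. Choose any order of the agents.
> 2. For each agent $i$ in this order, and for $t=T,\dots,1$, set $\mu^i(\cdot\mid h)\propto\exp(Q^i_\mu(h,\cdot)/\alpha)$ at all its time-$t$ histories, using the current $\mu$.

Agent $i$'s turn replaces $\mu^i$ by $B^i(\mu^{-i})$, so $J$ never decreases. Let $\mu_k$ be the policy after $k$ iterations.

**Proposition 3 (Linear Convergence).** *For each $\eta\in(0,1)$ there is $C_\eta$ such that, if $T\ge C_\eta$ and $\alpha\ge(1+\eta)\alpha_*$, then in every game*
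$$J^*-J(\mu_{T+k})\le C_\eta\,T\,2^{-k}\qquad(k\ge0).$$

The bound does not depend on the numbers of agents, states, observations or actions. Its proof is in Appendix C.

### 4.3 The Entropy Cascade below the Threshold

We now build a game in which the Riccati growth occurs. The resulting stakes let us embed an arbitrary coordination problem.

**Definition 1.** A *test* is a finite-state random device. For $m\ge1$ steps it shows a question $X$ to agent 1 and a question $Y$ to agent 2, one symbol at a time, ignoring their actions. It records their next $\ell$ binary actions as answers $A,B\in\{0,1\}^\ell$, and then outputs *pass* or *fail*.

Given a test and an integer $L\ge1$, define a game $\mathcal G$ with actions $\{0,1\}$. The horizon consists of a *test phase* of $m+\ell$ steps, a *relay phase* of $L$ steps, and a *cascade phase* of $K=T-m-\ell-L$ steps, numbered $1,\dots,K$. The observations are question symbols, *alarm* and *silence*. Unless stated otherwise, agents hear silence and the reward is zero. Nature first draws one of the following hidden scenarios.

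- **Scenario $(j,b,\tau)$**, for an agent $j$ and $1\le b\le\tau\le K$. Agent $j$ hears alarms at cascade steps $b,\dots,\tau$, and its action at step $\tau$ is decisive. If it plays 1, the reward is 1 at steps $\tau,\dots,K$. If it plays 0, all other agents hear alarms at steps $\tau+1,\dots,K$.
- **Decoy.** Agent 1 alone receives a question, distributed as in the test. It then hears alarms throughout the relay phase. One hidden, uniformly random relay step is decisive. If agent 1 plays 0 at that step, all other agents hear alarms throughout the cascade phase.
- **Test.** The test is run. If it fails, agent 1 hears alarms throughout the relay phase.

Rank the pairs $(b,\tau)$ by decreasing $b$, and for equal $b$ by increasing $\tau$. The decoy and the test share one further, final rank. A scenario of rank $e$ has probability proportional to $(2nT)^{-e}$. Let $w$ be the probability of the test scenario, which equals that of the decoy. The game does not depend on $\alpha$.

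This ranking makes an agent who hears a cascade alarm almost certain that its current action is decisive, however many false alarms it has just heard. It therefore pays a cost at every alarm.

An agent whose two action values differ by $g\ge0$ pays $\alpha\varphi(g/\alpha)$, where
$$\varphi(x)=\int_0^x\frac{s\,ds}{4\cosh^2(s/2)},\qquad \frac{x^2}8\Big(1-\frac{x^2}8\Big)\le\varphi(x)\le\frac{x^2}8.\tag{4}$$
The bounds follow from $1-y^2\le\cosh^{-2}y\le1$. In particular, $\varphi(1)>1/10$. Put $\theta=1-1/T$ and
$$g_0=0,\qquad g_{k+1}=g_k+\theta\big(1+(n-1)\alpha\varphi(g_k/\alpha)\big).$$

**Lemma 4.2 (Cascade).** *In every QRE of $\mathcal G$, policies in the cascade phase depend only on the agents' observation sequences. An agent who currently hears silence plays uniformly. An agent who hears an alarm with $k$ steps to go has $Q(h,1)-Q(h,0)\ge g_k$.*

**Lemma 4.3 (Blow-Up).** *There is an absolute constant $C_0$ such that, for $T\ge3$, $n\le2^T$ and $\alpha\le\alpha_*$, we have $g_k\ge\alpha$ whenever $k\ge T\sqrt{\alpha/\alpha_*}+C_0\sqrt T$.*

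Let $\mathcal G_0$ be the same game with the verdict always set to pass, and let $J_0^*$ be its optimal value. Let $f(\mu)$ be the probability of failing, conditional on the test scenario. Let $\Gamma(\mu)$ be the expected total cost paid during the test phase.

**Proposition 4 (Embedding).** *Suppose that $n\le2^T$, $\alpha\le(1-\eta)\alpha_*$, and*
$$m+\ell+21L+C_0\sqrt T\le\eta T/2.\tag{5}$$

**(a)** *Every QRE $\mu$ of $\mathcal G$ satisfies $J(\mu)\le J_0^*-\Gamma(\mu)-\tfrac1{10}w\alpha Lf(\mu)$.*

**(b)** *If some deterministic answers $A(X),B(Y)$ always pass, then $J^*\ge J_0^*-3w\alpha\ell\log2$.*

The penalty for failing the test is thus a multiple of $\alpha$ that we can choose through $L$. Appendix D proves these three statements and Theorem 1(b).

### 4.4 The Computational Transition

Games are given by explicit rational tables. The temperature and the accuracy $\varepsilon$ are rational and written in binary, and the horizon is written in unary. Hardness is under polynomial-time reductions that make two oracle calls.

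**Theorem 2 (Computational Transition).** *Fix $n\ge2$ and $\eta\in(0,1)$. There is $T_0$ such that the following holds for the problem of computing $J^*$ within $\varepsilon$ at horizons $T\ge T_0$.*

**(a)** *Suppose $\alpha\ge(1+\eta)\alpha_*$. For fixed $T$, the problem is solvable in time polynomial in the input length, including $\log(1/\varepsilon)$. When $T$ is part of the input, it is solvable in polynomial space.*

**(b)** *Suppose $0<\alpha\le(1-\eta)\alpha_*$. For every fixed $T$ and $\alpha$, the problem is NP-hard for some constant $\varepsilon>0$. When $T$ is part of the input, it is NEXP-hard along every polynomial-time computable schedule $\alpha(T)$ in this range. Both claims hold with two actions per agent.*

*Proof sketch.* For (a), we run Algorithm 1 and apply Proposition 3. For (b), we encode a constraint system as a test. We add a consistency check, which forces answers that usually pass to have almost no entropy. Proposition 4 then shows that $J_0^*-J^*$ reveals whether the system is satisfiable. Appendix E gives the full proof.

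## 5 Consequences

**The price of a guarantee.** A temperature near or above the threshold removes almost all of the benefit of learning.

**Corollary 1.** *If $\alpha\ge(1-\eta)\alpha_*$, the expected total reward of a maximizer of $J$ exceeds that of the uniform policy by at most $\pi^2/((1-\eta)(n-1))$.*

*Proof.* Let $\Delta$ be the excess for a maximizer $\mu$. Since $J(\mu)\ge J(u)$, Pinsker's inequality gives $\Delta\ge\alpha\,\mathrm{KL}(P^\mu\|P^u)\ge2\alpha\Delta^2/T^2$. Hence $\Delta\le T^2/(2\alpha)$. ∎

Under full observation the situation is different. The temperature $\alpha=2T$ already guarantees uniqueness. If one initial binary action decides all rewards, the optimal policy at that temperature still gains more than $0.12\,T$.

**Why the horizon is finite.** With an infinite discounted horizon there need be no threshold at all, even under full observation. Take zero rewards and two states, where the team moves from the first state to an absorbing second state only if all agents play 1. Suppose that in the first state each agent plays 1 with probability $p=1/(1+e^{-x})$, and that play is uniform in the second. The soft Bellman equations show that this is a QRE exactly when
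$$x=\frac{\gamma\,n\,p^{n-1}\varphi(x)}{1-\gamma+\gamma p^n}.$$
The equation does not involve $\alpha$. The root $x=0$ is the optimum. For $n\ge10$ and $\gamma$ close to 1, the right side exceeds 1 at $x=1$ and is bounded in $x$. So there is also a positive root, which is a suboptimal QRE at every temperature.

**Scope.** Our results concern the worst case. The test scenario has probability $(2nT)^{-\Theta(T^2)}$ in the construction near the threshold. The value gaps are therefore very small, and the NEXP-hardness is for exponentially small $\varepsilon$. The results do not preclude benefits from moderate temperatures on particular tasks.

## 6 Conclusion

Under local observations, the MaxEnt objective has critical temperature asymptotic to $(n-1)T^2/(2\pi^2)$. This one value governs the uniqueness of the QRE, the global convergence of sequential soft updates, and the complexity of finding the optimum. It is set by the feedback among the agents' entropy bonuses. Two problems remain open: to find the threshold when an inverse-polynomial error is allowed, and to characterize the observation structures that prevent the cascade.

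# Appendix

## A Proofs of the Preliminaries

### A.1 Proof of Lemma 3.1

Let $\mu$ be a QRE or a local maximum. Vary only $p=\mu^i(\cdot\mid h)$. Up to a constant, $J$ equals
$$P^\mu(h)\big(p\cdot q-\alpha\,\mathrm{KL}(p\|u^i)\big)$$
for a vector $q$ that does not depend on $p$. If $P^\mu(h)>0$, this function is strictly concave, so $p=\operatorname{softmax}(q/\alpha)$, which has full support.

By induction on $t$, every history has positive probability and $\mu$ is fully mixed. We may then take $q=Q^i_\mu(h,\cdot)$. Backward induction shows that $Q^i_\mu$ solves (3), so $\mu^i=B^i(\mu^{-i})$. Conversely, mutual best responses form a QRE by definition. ∎

Since $J$ is continuous on a compact set, a maximizer exists, and hence so does a QRE.

### A.2 Proof of Proposition 1

We show by backward induction that, at a history with $k$ steps to go, all QREs play the same distributions and have the same continuation value, which lies in $[0,k]$.

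Let $q(\boldsymbol a)\in[0,k]$ be the reward plus the expected continuation value. By Lemma 3.1, the distributions played at this history form an interior stationary point of
$$F(p)=\mathbb E_{\boldsymbol a\sim\prod_ip^i}\,q(\boldsymbol a)-\alpha\sum_i\mathrm{KL}(p^i\|u^i).$$
Consider a line $p^i(1+s\xi^i)$ with $\mathbb E_{p^i}\xi^i=0$. The second derivative of $F$ at $s=0$ is
$$\mathbb E\Big[q\Big(\big(\textstyle\sum_i\xi^i\big)^2-\sum_i(\xi^i)^2\Big)\Big]-\alpha\sum_i\mathbb E(\xi^i)^2\le(k-\alpha)\sum_i\mathbb E(\xi^i)^2.$$
So $F$ is strictly concave, and its stationary point is its unique maximizer. The maximum lies between $F(u)\ge0$ and $k$. ∎

## B Proofs of Global Optimality

### B.1 Proof of Lemma 4.1

Differentiation in $s$ shows that
$$\alpha\,\mathrm{KL}(\operatorname{softmax}(z/\alpha)\|u^i)=\alpha\int_0^{1/\alpha}s\operatorname{Var}_{\operatorname{softmax}(sz)}(z)\,ds\le\frac{(\operatorname{osc}z)^2}{8\alpha}.\tag{6}$$
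For two actions, the equality also gives the cost formula in (4).

Let the teammates be $(k-1)$-bounded. We claim that the solution of (3) satisfies $Q\in[l-\rho_l,\,l]$ at $l\le k$ steps to go. Assume this for $l-1$, taking $V=0$ when $l=1$. Since $V$ lies between the extreme values of $Q$, we have $V(h^i_{t+1})\in[l-1-\rho_{l-1},\,l-1]$. By (6), the teammates' costs in (3) sum to at most $\rho_{l-1}^2/\kappa^2$. Hence
$$l\ \ge\ Q\ \ge\ l-1-\rho_{l-1}-\rho_{l-1}^2/\kappa^2=l-\rho_l.$$
This proves the first assertion. Induction on $k$ and Lemma 3.1 then put every QRE in $\mathcal K$.

For a policy in $\mathcal K$, the costs in $G_t$ sum to at most
$$\frac n{n-1}\sum_{l<T}\frac{\rho_l^2}{\kappa^2}\le2(R-T).$$
Therefore $\operatorname{osc}G_t\le T+2(R-T)\le2R$.

Finally, $y(s)=\kappa\tan(s/\kappa)$ is convex on $[0,\pi\kappa/2)$ and solves $y'=1+y^2/\kappa^2$. Thus $y(k+1)\ge y(k)+1+y(k)^2/\kappa^2$, and by induction $\rho_k\le y(k)$ on that interval. If $\alpha\ge(1+\eta)\alpha_*$, then $T/\kappa\le\frac\pi2(1-\eta/4)$. It follows that
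$$R\le\frac{T}{\cos(T/\kappa)}\le\frac{T}{\sin(\pi\eta/8)}\le\frac{4T}\eta.\qquad∎$$

### B.2 Proof of Proposition 2

Number the $nT$ decisions by time, and within each time by agent. For decision $d$, taken at time $t$, let $x_d$ record all states up to $s_t$ and all earlier decisions. Let $h_d$ be the deciding agent's history, and let $\mu_d,\nu_d$ be its action distributions at $h_d$. Define
$$q_d(x,a)=\mathbb E^\mu[G_t\mid x_d=x,\ a_d=a],\qquad Q_d(h,\cdot)=\mathbb E^\mu[q_d(x_d,\cdot)\mid h_d=h].$$
The function $Q_d$ is the soft Q-function (2), so $\mu_d=\operatorname{softmax}(Q_d/\alpha)$. Put $D_d=\mathbb E^\nu\mathrm{KL}(\nu_d\|\mu_d)$. By the chain rule, $D=\sum_dD_d$ equals $\mathrm{KL}(P^\nu\|P^\mu)$.

Let $J_d$ be the objective when the first $d$ decisions follow $\nu$ and the rest follow $\mu$. Then
$$J_d-J_{d-1}=\mathbb E^\nu\big[\psi_d-\alpha\,\mathrm{KL}(\nu_d\|u)+\alpha\,\mathrm{KL}(\mu_d\|u)\big],\qquad \psi_d=(\nu_d-\mu_d)\cdot q_d(x_d,\cdot).$$
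The softmax form of $\mu_d$ gives
$$\alpha\,\mathrm{KL}(\nu_d\|u)-\alpha\,\mathrm{KL}(\mu_d\|u)=\alpha\,\mathrm{KL}(\nu_d\|\mu_d)+(\nu_d-\mu_d)\cdot Q_d.$$
The last term is $\mathbb E^\mu[\psi_d\mid h_d]$. Therefore
$$J_d-J_{d-1}=\mathbb E^\nu\big[\mathbb E^\nu[\psi_d\mid h_d]-\mathbb E^\mu[\psi_d\mid h_d]\big]-\alpha D_d.\tag{7}$$

Let $\delta_d(h)$ be the total variation distance between the two conditional laws of $x_d$ given $h_d=h$. Lemma 4.1 gives $|\psi_d|\le2R\,\mathrm{TV}(\nu_d,\mu_d)$. So the first term of (7) is at most $4R\,\mathbb E^\nu[\mathrm{TV}(\nu_d,\mu_d)\,\delta_d]$. By Pinsker's inequality and the chain rule,
$$\mathbb E^\nu\,\mathrm{TV}(\nu_d,\mu_d)^2\le D_d/2,\qquad \mathbb E^\nu\delta_d^2\le D/2.$$
Cauchy–Schwarz yields $J_d-J_{d-1}\le2R\sqrt{D_dD}-\alpha D_d$. Now sum over $d$ and use $\sum_d\sqrt{D_d}\le\sqrt{nTD}$. ∎

### B.3 Proof of Theorem 1(a)

We have $\alpha\ge\alpha_*\ge nT^2/40$ and $R\le4T/\eta$. Hence $2R\sqrt{nT}\le\alpha/2$ whenever $\eta\ge640/\sqrt{nT}$. Proposition 2 then gives the stated inequality for every QRE. Applying it in both directions to two QREs shows that they have the same trajectory law. Both are fully mixed, so they coincide. ∎

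## C Proof of Linear Convergence

In this section, $\lesssim$ hides factors that depend only on $\eta$. We have $R\lesssim T$ and $nT^2\lesssim\alpha$. By Lemma 4.1, Algorithm 1 enters $\mathcal K$ within $T$ iterations and stays there after each later turn. The set $\mathcal K$ is convex in the logits.

**Step 1: a common norm.** For an array of logits $v$, define the seminorms
$$\|v^i\|^2=\sum_t\mathbb E^u\big[\operatorname{Var}_{a\sim u^i}v^i(h^i_t,a)\big],\qquad\|v\|^2=\sum_i\|v^i\|^2.$$
For $\mu\in\mathcal K$, each trajectory probability is within a factor $e^{nTR/\alpha}\le e^{160/\eta}$ of its value under $u$. Each summand above equals $\min_\beta\mathbb E^u(v^i(h^i_t,a^i_t)-\beta(h^i_t))^2$. So replacing $u$ by $\mu$ changes $\|v^i\|^2$ by at most that factor.

**Step 2: sensitivity of the best response.** Fix $i$ and two arrays $z$ and $z+v$ of $T$-bounded teammate logits. For $s\in[0,1]$, let the teammates use $z_s=z+sv$. Let agent $i$ use its soft best response, with Q-function $Q_s$. This joint policy lies in $\mathcal K$, and expectations in this step are taken under it.

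The value $Q_s(h,a)$ is the maximum of $\mathbb E[G_t\mid h,a]$ over agent $i$'s continuation policies, and it is smooth in $s$ by (3). We may therefore differentiate with agent $i$'s policy held fixed. The derivatives of the trajectory's log-probability and of the total cost are, respectively,
$$M=\frac1\alpha\sum_{j\ne i}\sum_\tau\Big(v^j(h^j_\tau,a^j_\tau)-\mathbb E\big[v^j(h^j_\tau,a^j_\tau)\mid h^j_\tau\big]\Big),\qquad Z=\frac1\alpha\sum_{j\ne i}\sum_\tau\operatorname{Cov}\big(z^j_s,v^j\mid h^j_\tau\big).$$
Writing $Z_{>t}$ for the terms of $Z$ with $\tau>t$, we obtain
$$\dot Q_s(h,a)=\operatorname{Cov}(G_t,M\mid h,a)-\mathbb E[Z_{>t}\mid h,a].\tag{8}$$

The summands of $M$ are martingale differences, so $\mathbb EM^2\lesssim\|v\|^2/\alpha^2$. Cauchy–Schwarz gives $\mathbb EZ^2\lesssim nTR^2\|v\|^2/\alpha^2$.

The square of the first term in (8) is at most $R^2\,\mathbb E[M^2\mid h,a]$. In the second term, replacing $Z_{>t}$ by $Z$ adds a function of $h$ alone, which does not affect the seminorm. The variables
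$$\mathbb E[Z\mid h^i_t,a^i_t]-\mathbb E[Z\mid h^i_t],\qquad t=1,\dots,T,$$
are increments of one martingale, because agent $i$ remembers its history. Their second moments therefore sum to at most $\mathbb EZ^2$. Together with Step 1, this gives
$$\|\dot Q_s\|^2\lesssim TR^2\,\mathbb EM^2+\mathbb EZ^2\lesssim\frac{nTR^2}{\alpha^2}\|v\|^2\lesssim\frac{\|v\|^2}{nT}.$$
Integrating over $s$, we find a constant $C'_\eta$ with
$$\|Q_1-Q_0\|^2\le\frac{C'_\eta}{nT}\|v\|^2.\tag{9}$$

**Step 3: contraction.** Let $z^*$ be the logits of a maximizer of $J$, which is a QRE. Let $E$ and $E'$ be the values of $\|z-z^*\|^2$ before and after an iteration that starts in $\mathcal K$. At every turn within the iteration, the squared distance to $z^*$ is at most $E+E'$. Summing (9) over the agents gives $E'\le(C'_\eta/T)(E+E')$. For $T\ge5C'_\eta$, this implies $E'\le E/4$. The diameter of $\mathcal K$ is at most $R\sqrt{nT}$, so after $T+k$ iterations
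$$\|z-z^*\|\le2^{-k}R\sqrt{nT}.$$

**Step 4: the objective.** Move all agents along the segment from $z^*$ to $z$. Define $M$ and $Z$ as before, with $v=z-z^*$ and sums over all agents. Let $W$ be the random total inside (1). By (6), $\operatorname{osc}W\le T+nTR^2/(8\alpha)\lesssim T$. Hence
$$|\dot J|=|\operatorname{Cov}(W,M)-\mathbb EZ|\lesssim\frac{T+R\sqrt{nT}}\alpha\,\|v\|\lesssim T\,2^{-k}.$$
Integrating proves Proposition 3. ∎

## D Proofs for the Entropy Cascade

### D.1 Proof of Lemma 4.2

We use backward induction over the cascade phase. By the inductive hypothesis, later policies depend only on observations. An action can therefore affect later rewards or costs only when it is decisive. An agent who currently hears silence is not decisive, so it plays uniformly.

Suppose that agent $j$ hears an alarm at step $\tau$, and put $k=K-\tau+1$. It has heard alarms at steps $b,\dots,\tau$ for some $b$, and only silence before. Besides $(j,b,\tau)$, the scenarios consistent with this are:

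- $(j,b,\tau')$ with $\tau'>\tau$;
- $(j',b',b-1)$ with $j'\ne j$;
- the decoy, if $b=1$ and $j\ne1$.

All of these have later rank than $(j,b,\tau)$. In no consistent scenario have agent $j$'s past actions affected anyone's observations. So its posterior over scenarios does not depend on those actions.

Its observations have likelihood 1 in scenario $(j,b,\tau)$. Each rank contains at most $n$ scenarios. Relative to $(j,b,\tau)$, the later ranks thus have total weight at most $n\sum_{e\ge1}(2nT)^{-e}\le1/T$. The posterior probability of $(j,b,\tau)$ is therefore at least $\theta$.

This is the only consistent scenario in which the current action matters. There, action 1 earns reward $k$ and causes no further costs. Action 0 earns nothing, and $n-1$ agents hear an alarm at each remaining step. By the inductive hypothesis and the monotonicity of $\varphi$,
$$Q(h,1)-Q(h,0)\ge\theta\Big(k+(n-1)\alpha\sum_{l<k}\varphi(g_l/\alpha)\Big)=g_k.$$
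The difference on the left depends only on $(j,b,\tau)$, which completes the induction. ∎

### D.2 Proof of Lemma 4.3

The sequence $g_k$ is increasing, so it suffices to count the steps during which $g_k<\alpha$. During these steps $g_k^2/(8\alpha^2)\le\min\{1/8,\ g_k/\kappa^2\}$. Hence (4) gives
$$\theta\Big(1-\min\Big\{\frac18,\frac{g_k}{\kappa^2}\Big\}\Big)\Big(1+\frac{g_k^2}{\kappa^2}\Big)\le g_{k+1}-g_k\le1+\frac{g_k^2}{\kappa^2}.\tag{10}$$
Note also that $\kappa\le T$, since $\alpha\le\alpha_*$.

**Step 1: following the tangent.** Suppose that $\kappa\ge100$ and $g_k\le\kappa^{3/2}$. Put $y_k=g_k/\kappa$. The upper bound in (10) gives
$$\sqrt{1+y_{k+1}^2}\le\sqrt{1+y_k^2}+\frac{1+y_k^2}\kappa\le\big(1+2\kappa^{-1/2}\big)\sqrt{1+y_k^2}.$$
By the lower bound in (10), the quantity $\kappa\arctan y_k$ increases in this step by at least
$$\frac{g_{k+1}-g_k}{1+y_{k+1}^2}\ge\frac{\theta(1-\kappa^{-1/2})}{(1+2\kappa^{-1/2})^2}\ge\theta\big(1-5\kappa^{-1/2}\big).$$
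This quantity starts at 0 and stays below $\pi\kappa/2$. So there are at most $\pi\kappa/2+O(\sqrt T)$ such steps.

**Step 2: explosion.** Put $x_k=g_k/(2\kappa^2)$. After Step 1 we have $1/x_k\le2\sqrt\kappa$. If instead $\kappa<100$, then $1/x_1=O(1)$. In both cases we have reached $1/x_k=O(\sqrt T)$.

Since $7\theta/8\ge1/2$, inequality (10) gives $x_{k+1}\ge x_k+x_k^2$. While $x_k\le1$, the reciprocal $1/x_k$ therefore falls by at least $1/2$ per step. After $O(\sqrt T)$ further steps we have $x_k\ge2$. From then on $x_{k+1}\ge x_k^2$.

The condition $g_k\ge\alpha$ is equivalent to $x_k\ge(n-1)/16$. It holds after at most $1+\log_2\log_2n\le1+\log_2T$ more steps. The total is $\pi\kappa/2+O(\sqrt T)$, as claimed. ∎

### D.3 Proof of Proposition 4

**Step 1: the cost of a relay alarm.** Let $\mu$ be a QRE of $\mathcal G$. Since $\sqrt{1-\eta}\le1-\eta/2$, condition (5) and Lemma 4.3 give $g_k\ge\alpha$ for at least $20L$ values $k\le K$. By Lemma 4.2, the alarms caused by a decisive 0 in the decoy have total cost at least $20L\alpha\varphi(1)\ge2L\alpha$.

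We now argue backward through the relay phase, with the hypothesis that later policies do not depend on relay actions. An agent who hears silence affects nothing and plays uniformly.

Suppose that agent 1 hears an alarm. Only the decoy and a failed test are possible. The two scenarios have equal prior probability and the same law for agent 1's question. So the decoy has posterior probability at least $1/2$. This posterior does not depend on relay actions, which have not yet affected any observation. The current step is thus decisive with probability at least $1/(2L)$.

It follows that $Q(h,1)-Q(h,0)\ge\alpha$, and this difference does not depend on relay actions. This completes the induction. Agent 1 pays at least $\alpha/10$ at each of the $L$ alarms.

**Step 2: the reference game.** Let $J_0$ be the objective of $\mathcal G_0$. Then $J_0+\Gamma$ is that objective with the test-phase costs waived. With the later policies fixed, it is affine in each test-phase action distribution. So it has a maximizer that is deterministic in the test phase.

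Under this maximizer, each agent's test-phase actions are functions of its observations. We can therefore rewrite the later policies to ignore these actions. In $\mathcal G_0$ the actions affect neither rewards nor observations, so we can then make them uniform, at zero cost. This shows that
$$\max(J_0+\Gamma)=J_0^*.$$
Moreover, the maximum is attained by a policy $\bar\mu$ that is uniform in the test phase and later ignores its test-phase actions.

**Step 3: part (a).** Run the QRE $\mu$ in $\mathcal G_0$, playing uniformly at any history where it is undefined. The only change is that agent 1 no longer pays for relay alarms after a failed test. By Steps 1 and 2,
$$J(\mu)+\tfrac1{10}w\alpha Lf(\mu)\le J_0(\mu)\le J_0^*-\Gamma(\mu).$$

**Step 4: part (b).** Modify $\bar\mu$ so that an agent who receives a question gives the passing answer. The test never fails, so $\mathcal G$ behaves as $\mathcal G_0$. Agent 1 receives a question with probability $2w$ and agent 2 with probability $w$. Each answer costs $\alpha\ell\log2$. The resulting value is $J_0^*-3w\alpha\ell\log2$. ∎

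### D.4 Proof of Theorem 1(b)

Use the test with $m=\ell=1$ and a constant question, which passes exactly when $A=B$. Take $L=50$. Condition (5) holds if the constant $C$ is large enough.

Let $p(\mu)$ be the probability that $A=1$ in the test scenario. The answers are independent, so $p(\mu)=1/2$ implies $f(\mu)=1/2$. Since $L/20>3\log2$, Proposition 4 shows that no global maximizer has $p=1/2$. By compactness,
$$\max_{p=1/2}J<J^*.$$
Exchanging the names of the two actions at the answer step preserves $J$ and sends $p$ to $1-p$. Hence $\max_{p\le1/2}J=J^*$.

Now give a reward $\epsilon>0$ when $A=1$ in the test scenario. The objective becomes $J+\epsilon wp$. For small $\epsilon$, any maximizer of it over $\{p\le1/2\}$ has $p<1/2$. Such a policy is a local maximum, and so a QRE by Lemma 3.1. Its mirror image is better by $\epsilon w(1-2p)>0$. ∎

## E Proof of the Computational Transition

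### E.1 Proof of Theorem 2(a)

Run Algorithm 1 from the uniform policy for $T+\lceil\log_2(2C_\eta T/\varepsilon)\rceil$ iterations and evaluate $J$. By Proposition 3, the result is within $\varepsilon/2$ of $J^*$.

Each conditional expectation in (3) is a ratio of sums over trajectories. Its denominator is at least $2^{-\mathrm{poly}}$, where poly is a polynomial in the input length. Formula (8) holds for arbitrary logits. It shows that a turn is Lipschitz in the maximum norm, with a polynomial constant, on logits within distance 1 of $\mathcal K$. There are polynomially many turns. Polynomially many bits of precision therefore keep the total rounding error below $\varepsilon/2$.

For fixed $T$ there are polynomially many trajectories, so the computation takes polynomial time.

When $T$ is part of the input, we do not store the tables. We compute each entry on demand, enumerating trajectories and recursively recomputing the earlier entries that it needs. The recursion has polynomial depth, and each level uses polynomial space. ∎

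### E.2 Proof of Theorem 2(b)

**Step 1: from constraints to a test.** Consider a distribution over constraints, each on an ordered pair of variables $(x,y)$ with values in $\{0,1\}^\ell$. Suppose we are promised one of two cases. Either one assignment satisfies all constraints, or every assignment violates a random constraint with probability at least $3\zeta$.

The test draws a constraint and performs one of three checks, each with probability $1/3$:

- ask $(x,y)$ and check the constraint;
- ask $(x,x)$ and check that $A=B$;
- ask $(y,y)$ and check that $A=B$.

In the satisfiable case, Proposition 4(b) gives
$$J_0^*-J^*\le3w\alpha\ell\log2.\tag{11}$$

In the other case, every policy has $f\ge\zeta$. Indeed, take deterministic answers $A(\cdot),B(\cdot)$. Whenever the assignment $A$ violates the drawn constraint, the first or the third check fails. Randomized answers are mixtures of deterministic ones.

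**Step 2: the entropy of the answers.** Fix a policy. Let $e(x)$ be the probability that the answers disagree when both agents are asked $x$. The answers are independent, so each agent's most likely answer to $x$ has probability at least $1-e(x)$.

Let $\lambda>0$. Apply Gibbs' inequality with weight 1 on that answer and weight $e^{-\lambda}$ on every other answer. It bounds the entropy of either agent's answer to $x$ by $\lambda e(x)+2^\ell e^{-\lambda}$.

The probability that a given agent is asked $x$ is at most twice the probability of an equality check on $x$. Therefore
$$H(A\mid X),\ H(B\mid Y)\ \le\ 2\lambda f+2^\ell e^{-\lambda}.$$
At an answer step, the history contains the question and the earlier answer bits. By the chain rule, the expected action entropies over the answer steps sum to at most $H(A\mid X)$ for agent 1 and $H(B\mid Y)$ for agent 2. The agents are questioned with probabilities $2w$ and $w$, so
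$$\Gamma\ge3w\alpha\big(\ell\log2-2\lambda f-2^\ell e^{-\lambda}\big).$$

Choose $\lambda=\lceil\log_2(6\cdot2^\ell/\zeta)\rceil$ and $L=60\lambda+10$. In the unsatisfiable case, apply Proposition 4(a) to a maximizer of $J$. This gives
$$J_0^*-J^*\ge3w\alpha\ell\log2+w\alpha\big(f-\zeta/2\big)\ge3w\alpha\ell\log2+\frac{w\alpha\zeta}2.\tag{12}$$
Provided (5) holds, computing $J^*$ and $J_0^*$ within $\varepsilon=w\alpha\zeta/10$ distinguishes (11) from (12).

The state of $\mathcal G$ stores the scenario, the time, the decisive relay step, one outcome bit and the state of the test. The scenario probabilities have $O(T^2\log(nT))$ bits. For fixed $n$, both games therefore have size polynomial in $T$ and the size of the test.

**Step 3: fixed horizon.** We use the PCP theorem in the following form [20]. There are constants $\ell$ and $\zeta>0$ for which the promise problem of Step 1 is NP-hard, where the distribution is uniform over an explicit list of constraints.

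Each question is a single symbol, so $m=1$, and $L$ is a constant. Condition (5) and the bound $n\le2^T$ hold for all $T\ge T_0(n,\eta)$. The accuracy $\varepsilon$ depends only on $n$, $T$ and $\alpha$. This proves NP-hardness.

**Step 4: growing horizon.** The following tiling problem is NEXP-complete [4, 21]. The input is a set of tiles, horizontal and vertical compatibility relations, a distinguished tile, and an integer $k$ in unary. The question is whether the $2^k\times2^k$ grid has a compatible tiling with the distinguished tile at the origin.

Take the cells as variables, each written with $m=2k$ bits. Encode tiles with $\ell$ bits, logarithmic in their number, and let invalid codes violate the constraints. Choose uniformly among the origin constraint (on the origin paired with itself), a horizontal constraint and a vertical constraint.

Two consecutive coordinates have binary expansions $\sigma01\cdots1$ and $\sigma10\cdots0$. The test chooses the length of $\sigma$ uniformly. It then emits the bits of $\sigma$, and those of the other coordinate, as fresh random bits shown to both agents. It never stores these bits, so it has polynomially many states.

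Every constraint is drawn with probability at least $4^{-k}/(3k)$, so we may take $\zeta=4^{-k}/(9k)$. Then $L=O(k+\ell)$, and (5) holds for some $T=O_{n,\eta}(k+\ell)$. The accuracy $\varepsilon=w\,\alpha(T)\,\zeta/10$ has polynomially many bits. This proves NEXP-hardness. ∎
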